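# WMA: A Pareto Optimal Distributed Resource-Allocation Algorithm with the Best Worst-Case Ratio for Every Path Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the distributed path-allocation problem, each path of a network receives a fixed amount of a resource, computed from on-path information alone. No limit may be exceeded when all paths are used at once. Giuliari, Wyss, Legner, and Perrig proved that their GMA algorithm is Pareto optimal and asked about global optimality. We work in their model, with the convention, implicit in their proof, that paths make no U-turns.

Our main contribution is the *water-filling myopic allocation* (WMA) algorithm. Like GMA, it is Pareto optimal, usable, efficient, monotonic, and extensible. In addition, on any set of paths of *width* at most $N$, where width measures the branching along a path, WMA is within a factor $N$ of the centralized optimum for every monotone homogeneous objective. For every $N$, no local algorithm achieves a smaller factor, even for the sum of the allocations. The factor of GMA is unbounded already for $N=2$. We also characterize Pareto optimality within a class of *nested* algorithms that contains both GMA and WMA.

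## 1 Introduction

In a network of independent nodes, each node decides how much of a resource, such as bandwidth, it offers between any two of its neighbors. Giuliari et al. [1] formalized the task of turning these decisions into allocations for whole paths as the *distributed path allocation* (PA$^{\mathrm{dist}}$) problem. The allocation of a path may depend only on its own nodes, yet all limits must hold when all paths are used together. Their main theorem is that the global myopic allocation (GMA) algorithm is Pareto optimal among the solutions of this problem.

Pareto optimality only says that a gain on one path forces some loss on another path, possibly in another graph. Two questions therefore remain. (i) Is GMA, or any other local algorithm, optimal for a global objective such as the sum of all allocations? This is left open in [1]. (ii) Which other algorithms are Pareto optimal?

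We address both questions for graphs without U-turns. For (i), we show that GMA can miss the best sum by an arbitrarily large factor on a graph with four nodes. No local algorithm attains the best sum on every graph, so we ask for the smallest worst-case factor. We determine it exactly for two families of instances, defined in §2:

- It is $N$ on sets of paths of width at most $N$, in arbitrary graphs.
- It is $d^H$ on graphs with at most $d$ positive entries in each matrix row and column, and at most $H$ transit hops on each path.

One algorithm, WMA, attains these factors for all $N$, $d$, and $H$, and for all monotone homogeneous objectives at once. It also satisfies all the requirements formulated in [1], including Pareto optimality (Theorem 11).

For (ii), we consider *nested* algorithms, in which the extensions of a path at either end share that path's allocation. Such an algorithm is Pareto optimal if and only if it satisfies a simple no-waste condition (Theorem 7). The theorem of [1] is a special case.

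**Practical relevance of a worst-case guarantee.** Unconditional allocations are meant for applications that need a modest but dependable rate [1,2]. Under GMA, a node can push the allocation of a path arbitrarily close to zero by raising a limit that the path does not use. Under WMA, each path has a floor that depends on how many competing limits are positive, but not on their sizes.

## 2 Preliminaries: formalizing global optimality

We first recall the model of [1] and then add a global requirement.

**Allocation graphs.** An allocation graph has finitely many nodes. Each node has one *local* interface $\bot$ and finitely many non-local interfaces. Each non-local interface is joined by a *link*, usable in both directions, to one non-local interface of another node.

Each node has a non-negative *allocation matrix* $M$. The entry $M_{i,j}$ limits the total allocation that enters at interface $i$ and leaves at interface $j$. In [1], link capacities are at least the corresponding row and column sums, so they impose no further constraint.

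Throughout, $M_{i,i}=0$, that is, there are no U-turns. The optimality proof of [1] uses this implicitly in its Appendix D, and it cannot be dropped. To see this, link a node whose only positive entry is $M_{\bot,j}=1$ to a node whose only positive entries are $M_{i,\bot}=M_{i,i}=1$. GMA gives the direct path $1/2$, although $1$ is safe.

**Hops, paths, and words.** A *hop* is a triple $e=(M,i,j)$ with $m(e):=M_{i,j}>0$. It is a *transit* hop if $i,j\ne\bot$. The set $\mathrm{row}(e)$ consists of all hops $(M,i,\cdot)$, and $\mathrm{col}(e)$ of all hops $(M,\cdot,j)$. We write

$$
\mathit{DIV}(e)=\sum_{f\in\mathrm{row}(e)}m(f),\qquad \mathit{CON}(e)=\sum_{f\in\mathrm{col}(e)}m(f),\qquad q(e)=|\mathrm{row}(e)|,\qquad p(e)=|\mathrm{col}(e)|.
$$

A *path* is a sequence of hops at nodes of a graph, with consecutive hops joined by links. Loops are allowed. Routes through a zero entry must receive zero, and we disregard them. A path is *terminated* if it begins and ends at a local interface, and *preliminary* otherwise.

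A *word* is a non-empty sequence of hops $\pi=e_1\cdots e_\ell$ in which $\bot$ occurs at most as the very first and the very last interface. We write $\pi[a,b]=e_a\cdots e_b$. Forgetting the nodes turns a path into a word, and every word comes from a loop-free path in some graph.

**The PA$^{\mathrm{dist}}$ problem.** An assignment of non-negative numbers to the terminated paths of a graph is *feasible* if no entry is exceeded. We charge a path each time it uses an interface pair. All results also hold if it is charged only once.

> **C1 No-over-allocation:** The algorithm's assignment is feasible in every graph.
>
> **C2 Locality:** The allocation $\mathcal A(\pi)$ depends only on the word of $\pi$.
>
> **Opt Pareto optimality:** No algorithm satisfying C1 and C2 gives at least as much to every terminated word and more to one of them.

We call an algorithm *local* if it satisfies C1 and C2. The supplementary properties of [1] are as follows.

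> **S1 Usability:** Every terminated path has a positive allocation.
>
> **S2 Efficiency:** The running time is polynomial in the size of the on-path matrices.
>
> **S3 Monotonicity:** Raising an entry used by a loop-free path does not lower that path's allocation.
>
> **S4 Extensibility:** Allocations are also defined on prefixes and do not increase as the prefix grows.

**Width, fan, and depth.** For a word $\pi=e_1\cdots e_\ell$, let

$$
\mu(\pi)=\min_k m(e_k),\qquad N_x(\pi)=\prod_{k<x}p(e_k)\prod_{k>x}q(e_k),\qquad N(\pi)=\max_x N_x(\pi). \tag{1}
$$

No feasible assignment gives $\pi$ more than $\mu(\pi)$. We call $N(\pi)$ the *width* of $\pi$. Intuitively, $N_x(\pi)$ paths would share hop $x$ if all of them branched as $\pi$ does.

The *fan* of a graph is the largest number of positive entries in a row or column. Its *depth* is the supremum of the number of transit hops on a path, terminated or not.

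**Global objectives.** An *instance* is a graph together with a set $P$ of terminated paths. The algorithm does not know $P$. The width of the instance is $\sup_{\pi\in P}N(\pi)$.

An *objective* is a non-negative function $F$ of the allocations on $P$ that is non-decreasing and satisfies $F(cz)=cF(z)$ for $c>0$. Examples are the sum, weighted sums, the minimum, the geometric mean for finite $P$, and the least total allocation of a source–destination pair. Algorithm $\mathcal A$ has *ratio* at most $\rho$ on a class of instances if $F(z)\le\rho F(\mathcal A)$ for every instance in the class and every feasible $z$.

> **Glob Minimax optimality on a class:** For some finite $\rho$, the algorithm has ratio at most $\rho$ on the class for every objective, and no local algorithm has a smaller ratio on the class even for the sum.

We prove C1, Opt, and Glob for WMA in §4, and S1–S4 in Appendix A.

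## 3 Introducing the WMA algorithm

We reach WMA in three steps, following one example.

### 3.1 Step 1: equal shares

GMA is defined on all words by

$$
\mathcal G(\pi)=\min_x g_x(\pi),\qquad g_x(\pi)=\prod_{k<x}\frac{m(e_k)}{\mathit{CON}(e_k)}\cdot m(e_x)\cdot\prod_{k>x}\frac{m(e_k)}{\mathit{DIV}(e_k)}. \tag{2}
$$

Its proportional shares can be arbitrarily small. Replacing them by equal shares gives

$$
\mathcal U(\pi)=\min_x \frac{m(e_x)}{N_x(\pi)}.
$$

This is an analogue of the safe algorithm of Papadimitriou and Yannakakis [4]. It guarantees $\mu(\pi)/N(\pi)$, but it is not Pareto optimal, because it reserves full shares for pairs that are too small to use them.

> *Example.* Two sources with entries $1$ and $99$ feed a node that merges them onto one link, with column $(1,99)$. The next node splits this link, with row $(1,99)$, towards two sinks with entries $1$ and $99$. The paths are thin–thin, thin–thick, thick–thin, and thick–thick. GMA gives them $0.01,\ 0.99,\ 0.99,\ 98.01$. The rule $\mathcal U$ gives them $0.5,\ 0.5,\ 0.5,\ 49.5$.

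### 3.2 Step 2: matching water levels across links

To avoid this waste, we fill all pairs of a row or column to a common level, and let a pair drop out when it is full. For a hop $e$ and $0\le h\le m(e)$, put

$$
\mathrm{div}_e(h)=\sum_{f\in\mathrm{row}(e)}\min\{m(f),h\},\qquad \mathrm{con}_e(h)=\sum_{f\in\mathrm{col}(e)}\min\{m(f),h\}.
$$

For $h<m(e)$, their right derivatives are the numbers of pairs that are not yet full:

$$
q_e(h)=|\{f\in\mathrm{row}(e):m(f)>h\}|,\qquad p_e(h)=|\{f\in\mathrm{col}(e):m(f)>h\}|.
$$

These satisfy $1\le q_e(h)\le q(e)$ and $1\le p_e(h)\le p(e)$.

A *state* of $\pi=e_1\cdots e_\ell$ is a vector of levels $h_k\in[0,m(e_k)]$ for which the two ends of each link carry the same volume:

$$
\mathrm{con}_{e_k}(h_k)=\mathrm{div}_{e_{k+1}}(h_{k+1})\qquad(1\le k<\ell). \tag{3}
$$

To describe the states, temporarily extend each of these functions with slope $1$ beyond its domain. Each becomes an increasing piecewise linear bijection of $[0,\infty)$. By (3), every $h_k$ is then such a function of $h_1$.

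The states therefore form a polygonal curve that starts at $0$ and increases strictly in all coordinates. It ends at the *top state* $h^*$, the first point at which $h_x=m(e_x)$ for some $x$. We call such an index $x$ a *bottleneck*.

### 3.3 Step 3: sharing among the pairs that are not full

We now apply equal sharing to each increment along the curve. For a state $h\ne h^*$, let

$$
n_x(h)=\prod_{k<x}p_{e_k}(h_k)\prod_{k>x}q_{e_k}(h_k).
$$

Away from finitely many states, (3) gives

$$
\frac{dh_{k+1}}{dh_k}=\frac{p_{e_k}(h_k)}{q_{e_{k+1}}(h_{k+1})}=\frac{n_{k+1}(h)}{n_k(h)}.
$$

Hence $dh_x/n_x(h)$ does not depend on $x$.

> **The water-filling myopic allocation (WMA) algorithm:**
> $$
> \mathcal W(\pi)=\int_0^{h_x^*}\frac{dh_x}{n_x(h)}, \tag{4}
> $$
> where $x$ is any index and $h$ runs through the states of $\pi$.

The integrand is piecewise constant, so (4) is a finite sum. It is defined on all words and satisfies C2. It is also unchanged if the word is reversed and all matrices are transposed. Below, "by symmetry" refers to this reversal.

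> *Example.* On each of the four paths above, (3) makes all levels equal. We have $n_1=2$ below level $1$ and $n_1=1$ above it. WMA thus gives $0.5,\ 0.5,\ 0.5,\ 98.5$, which uses every entry fully.

## 4 Proofs of WMA's properties

### 4.1 Proof of no-over-allocation (C1)

Call a non-negative function $\mathcal A$ on all words *nested* if $\mathcal A(e)\le m(e)$ for every hop $e$, and

$$
\sum_{f\in R}\mathcal A(\sigma f)\le\mathcal A(\sigma),\qquad \sum_{f\in C}\mathcal A(f\sigma)\le\mathcal A(\sigma) \tag{5}
$$

for every word $\sigma$, every row $R$ that can be appended to it, and every column $C$ that can be prepended to it. The first lemma isolates the induction used in [1, §4.1].

**Lemma 1.** *Let $\mathcal A$ be nested and let $\sigma$ be a path in a graph. The paths that begin with $\sigma$ and end at a local interface have total allocation at most $\mathcal A(\sigma)$. So do the paths that begin at a local interface and end with $\sigma$. Moreover, $\mathcal A$ satisfies C1.*

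**Proof.** Let $E_n$ contain the extensions of $\sigma$ by at most $n$ hops that end at $\bot$, and the extensions by exactly $n$ hops that do not. Then $E_0=\{\sigma\}$. To obtain $E_{n+1}$ from $E_n$, we replace each path of the second kind by its one-hop extensions. By (5), this does not increase the total. Letting $n\to\infty$ proves the first claim, and the second is symmetric.

Now fix a hop $e$ at a node. Each use of it by a terminated path determines a prefix $\alpha$ that begins at $\bot$ and ends with $e$. By the first claim, the uses with prefix $\alpha$ contribute at most $\mathcal A(\alpha)$. By the second, $\sum_\alpha\mathcal A(\alpha)\le\mathcal A(e)\le m(e)$. ∎

**Lemma 2.** *WMA is nested. Moreover, let $\sigma=e_1\cdots e_\ell$ have top state $h^*$, and let $R$ be a row with sum $D$ that can be appended to $\sigma$. If $\mathrm{con}_{e_\ell}(h^*_\ell)\le D$, then $\sum_{f\in R}\mathcal W(\sigma f)=\mathcal W(\sigma)$.*

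**Proof.** For a single hop, (4) gives $\mathcal W(e)=m(e)$.

Parametrize the states of $\sigma$ by $u=h_1\in[0,h_1^*]$, and put $y(u)=\mathrm{con}_{e_\ell}(h_\ell)$. The function $\Phi(\lambda)=\sum_{f\in R}\min\{m(f),\lambda\}$ increases strictly until it reaches $D$. For $f\in R$, the function $\mathrm{div}_f$ is the restriction of $\Phi$ to $[0,m(f)]$.

If $y(u)<D$, define $\lambda(u)$ by $\Phi(\lambda(u))=y(u)$, and let $R(u)=\{f\in R:m(f)>\lambda(u)\}$. This set is non-empty. If $y(u)\ge D$, let $R(u)=\emptyset$.

A state with $u<h_1^*$ extends to a non-top state of $\sigma f$ exactly when $f\in R(u)$. The new level is then $\lambda(u)$, and $q_f(\lambda(u))=|R(u)|$. Write $n_1(u)$ for the count $n_1$ of $\sigma$. Taking $x=1$ in (4) gives

$$
\sum_{f\in R}\mathcal W(\sigma f)=\sum_{f\in R}\int_{\{u:\,f\in R(u)\}}\frac{du}{n_1(u)\,|R(u)|}=\int_{\{u:\,y(u)<D\}}\frac{du}{n_1(u)}\le\mathcal W(\sigma).
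$$

Since $y$ is strictly increasing, equality holds if $y(h_1^*)\le D$. The inequality for columns follows by symmetry. ∎

### 4.2 Proof of Pareto optimality (Opt)

For a nested $\mathcal A$ and a word $\pi=e_1\cdots e_\ell$ with $\ell\ge2$, define the forward and backward *slack*

$$
\begin{aligned}
\Delta^+(\pi)&=\mathcal A(\pi[1,\ell-1])-\sum_{f\in\mathrm{row}(e_\ell)}\mathcal A(\pi[1,\ell-1]\,f),\\
\Delta^-(\pi)&=\mathcal A(\pi[2,\ell])-\sum_{f\in\mathrm{col}(e_1)}\mathcal A(f\,\pi[2,\ell]).
\end{aligned}
$$

Both are non-negative. Call $\mathcal A$ *tight* if $\mathcal A(e)=m(e)$ for every hop, and every longer word has at least one zero slack. We show that tightness is equivalent to Pareto optimality. The key fact is that a zero slack at one end survives extension at the other end.

**Lemma 3.** *Let $\mathcal A$ be nested and tight.*

1. *If $\Delta^+(\sigma)=0$, then $\Delta^+(f\sigma)=0$ for every word $f\sigma$. If $\Delta^-(\sigma)=0$, then $\Delta^-(\sigma f)=0$ for every word $\sigma f$.*
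2. *If $\mathit{CON}(e)\le\mathit{DIV}(f)$, then $\Delta^+$ vanishes on all words ending in $ef$. If $\mathit{CON}(e)\ge\mathit{DIV}(f)$, then $\Delta^-$ vanishes on all words beginning with $ef$.*

**Proof.** A *block* is a set of words $\{s\tau t:s\in C,\ t\in R\}$, where $C$ is a column, $R$ is a row, and $\tau$ is a word or is empty. Within a block, $\Delta^+(s\tau t)$ depends only on $s$, and $\Delta^-(s\tau t)$ only on $t$. Denote them by $\Delta^+_s$ and $\Delta^-_t$.

Tightness gives $\min\{\Delta_s^+,\Delta_t^-\}=0$ for all $s,t$. Thus all $\Delta^+_s$ vanish or all $\Delta^-_t$ vanish. Also,

$$
\sum_s\Delta^+_s-\sum_t\Delta^-_t=\sum_s\mathcal A(s\tau)-\sum_t\mathcal A(\tau t). \tag{6}
$$

Hence all $\Delta^+_s$ vanish whenever the right side of (6) is at most zero.

For part 1, write $\sigma=\tau t$ and take the block of $f\sigma$. If $\Delta^+(\sigma)=0$, then $\sum_t\mathcal A(\tau t)=\mathcal A(\tau)\ge\sum_s\mathcal A(s\tau)$, as required.

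For part 2, take the block of $ef$, in which $\tau$ is empty. The right side of (6) is $\mathit{CON}(e)-\mathit{DIV}(f)\le0$. So $\Delta^+(ef)=0$, and part 1 extends this to longer words. The statements about $\Delta^-$ are symmetric. ∎

**Lemma 4.** *Let $\mathcal A$ be nested and tight. Every word $\pi$ has an index $x$ such that $\Delta^-(\pi[a,x])=0$ for all $a<x$ and $\Delta^+(\pi[x,b])=0$ for all $b>x$.*

**Proof.** The index $1$ has the first property. Let $x$ be the largest index that has it, and suppose that $\Delta^+(\pi[x,b])>0$ for some $b>x$.

For $x\le a<b$, Lemma 3(1) forces $\Delta^+(\pi[a,b])>0$, so $\Delta^-(\pi[a,b])=0$ by tightness. For $a<x$, Lemma 3(1) gives $\Delta^-(\pi[a,b])=0$ from $\Delta^-(\pi[a,x])=0$. Thus $b$ also has the first property, a contradiction. ∎

The next lemma uses a tree of the same shape as [1, Lemma 2].

**Lemma 5.** *Let $\mathcal A$ be nested and tight. Every terminated word $\pi$ occurs as a path in a tree in which $\mathcal A$ fully uses one of the interface pairs of $\pi$.*

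**Proof.** Create one node for each hop of $\pi$, with that hop's matrix, and link these nodes as $\pi$ prescribes. Attach a new *leaf* to every remaining non-local interface. A leaf has interfaces $\bot$ and $1$ and entries $M_{\bot,1}=M_{1,\bot}=K$, where $K$ is at least every row and column sum of the on-path matrices.

The rows and columns of a leaf are singletons. By Lemma 3(2), adding a leaf hop at either end of a path does not change its allocation.

Choose $x$ as in Lemma 4. Since diagonals are zero, each hop of $\mathrm{col}(e_k)\setminus\{e_k\}$ comes from $\bot$ or from a leaf. Likewise, each hop of $\mathrm{row}(e_k)\setminus\{e_k\}$ leads to $\bot$ or to a leaf.

Start from $m(e_x)=\mathcal A(e_x)$. Apply $\Delta^-(\pi[a,x])=0$ for $a=x-1,\dots,1$, and add leaf hops where needed. This gives

$$
m(e_x)=\sum_\alpha\mathcal A(\alpha),
$$

where $\alpha$ ranges over the paths of the tree that begin at $\bot$ and end with the $x$-th hop of $\pi$.

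For each such $\alpha$ and each $b>x$, Lemma 3(1) gives $\Delta^+(\alpha e_{x+1}\cdots e_b)=0$. Apply these equalities for $b=x+1,\dots,\ell$, again adding leaf hops. They show that the terminated continuations of $\alpha$ have total allocation $\mathcal A(\alpha)$. The load on the $x$-th hop is therefore $m(e_x)$. ∎

From now on, let $Z(\pi)=\sum_k\bigl(p(e_k)+q(e_k)\bigr)$.

**Lemma 6.** *Every nested $\mathcal A$ has a nested and tight completion $\bar{\mathcal A}\ge\mathcal A$. The value $\bar{\mathcal A}(\pi)$ can be computed with $O(Z(\pi)^2)$ additions, subtractions, comparisons, and evaluations of $\mathcal A$.*

**Proof.** Set $\bar{\mathcal A}(e)=m(e)$ and use induction on the length. The words of a given length at least two are partitioned into blocks. In a block, begin with $z_{st}=\mathcal A(s\tau t)$. By (5) and the induction hypothesis,

$$
\sum_t z_{st}\le\bar{\mathcal A}(s\tau)\quad\text{for all }s,\qquad \sum_s z_{st}\le\bar{\mathcal A}(\tau t)\quad\text{for all }t.
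$$

Visit the cells $(s,t)$ in lexicographic order of the interface indices. Raise each $z_{st}$ until one of its two inequalities is an equality. Finally, set $\bar{\mathcal A}(s\tau t)=z_{st}$.

The displayed inequalities are exactly (5) for $\bar{\mathcal A}$, and every word has a zero slack. To evaluate $\bar{\mathcal A}(\pi)$, it suffices to process the blocks of the subwords $\pi[a,b]$ by increasing length. They have $\sum_{a<b}p(e_a)q(e_b)\le Z(\pi)^2$ cells in total. ∎

**Theorem 7.** *A nested algorithm is Pareto optimal among all local algorithms if and only if it is tight.*

**Proof.** Let $\mathcal A$ be nested and tight, and suppose that a local algorithm $\mathcal B$ has $\mathcal B(\pi)=\mathcal A(\pi)+\delta$ with $\delta>0$. Consider the tree of Lemma 5. By C1, the other paths through the fully used pair receive in total at least $\delta$ less from $\mathcal B$ than from $\mathcal A$. So $\mathcal A$ is Pareto optimal.

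Conversely, let $\mathcal A$ be nested and Pareto optimal. Its completion is local by Lemma 1, so $\bar{\mathcal A}=\mathcal A$ on terminated words. Given any word $\sigma$, add leaf hops with large $K$ at its non-local ends to obtain a terminated word $\sigma'$. Lemma 3(2) for $\bar{\mathcal A}$ and (5) for $\mathcal A$ give

$$
\bar{\mathcal A}(\sigma)=\bar{\mathcal A}(\sigma')=\mathcal A(\sigma')\le\mathcal A(\sigma).
$$

Hence $\mathcal A=\bar{\mathcal A}$, which is tight. ∎

**Corollary 8.** *WMA is nested and tight, and hence Pareto optimal. The same holds for GMA.*

**Proof.** WMA is nested by Lemma 2, and $\mathcal W(e)=m(e)$. Let $\pi$ have length $\ell\ge2$, top state $h^*$, and bottleneck $x$. If $x<\ell$, then $(h_1^*,\dots,h^*_{\ell-1})$ is the top state of $\pi[1,\ell-1]$, and

$$
\mathrm{con}_{e_{\ell-1}}(h^*_{\ell-1})=\mathrm{div}_{e_\ell}(h_\ell^*)\le\mathit{DIV}(e_\ell).
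$$

Lemma 2 gives $\Delta^+(\pi)=0$. Otherwise $x>1$, and $\Delta^-(\pi)=0$ by symmetry.

For GMA, (2) gives $\mathcal G(e)=m(e)$ and $\mathcal G(\sigma f)\le\mathcal G(\sigma)\,m(f)/\mathit{DIV}(f)$. Together with the symmetric inequality, this shows that GMA is nested. Equality holds if the minimum for $\sigma f$ is attained before the last index. This condition is the same for all $f$ in a row, because each $g_x(\sigma f)/m(f)$ is. In that case $\Delta^+(\sigma f)=0$. Otherwise the minimum is attained after the first index, and $\Delta^-(\sigma f)=0$ by symmetry. ∎

The statement about GMA recovers the main theorem of [1].

### 4.3 Proof of minimax optimality (Glob)

**Lemma 9.** *Every word satisfies $\mathcal W(\pi)\ge\mathcal U(\pi)\ge\mu(\pi)/N(\pi)$. In a graph of fan at most $d$ and depth at most $H$, every terminated path has width at most $d^H$.*

**Proof.** Take a bottleneck $x$ in (4). Since $h^*_x=m(e_x)$ and $n_x(h)\le N_x(\pi)$, we get $\mathcal W(\pi)\ge m(e_x)/N_x(\pi)$. This proves the first claim.

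Now let $\pi$ be terminated, so that $\ell\ge2$. If $p(e_1)>1$, replace $e_1$ by another hop of its column. If $q(e_\ell)>1$, replace $e_\ell$ by another hop of its row. Each replacement is a transit hop, and the result is a path of the graph. Thus

$$
\ell-2+\mathbf 1[p(e_1)>1]+\mathbf 1[q(e_\ell)>1]\le H.
$$

Neither $q(e_1)$ nor $p(e_\ell)$ occurs in (1). So each $N_x(\pi)$ has at most $H$ factors larger than one, and each factor is at most $d$. ∎

For the lower bound, we apply a standard indistinguishability argument to a butterfly network. It works for every pattern of branching at the transit hops.

**Lemma 10.** *Fix $\ell\ge3$ and positive integers $p_k,q_k$ for $1\le k\le\ell$, with $p_1=q_1=p_\ell=q_\ell=1$. For every local algorithm $\mathcal B$ and every $\varepsilon>0$, there is a graph of depth $\ell-2$ and fan $\max_k\max\{p_k,q_k\}$ with the following properties.*

1. *Every terminated path has $\ell$ hops, with $p(e_k)=p_k$ and $q(e_k)=q_k$. In particular, all have the same width $N$.*
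2. *Some feasible assignment has sum $1$, while the sum under $\mathcal B$ is at most $1/N+\varepsilon$.*

**Proof.** The graph has layers $1,\dots,\ell$. The links between layers $k$ and $k+1$ are labelled by the tuples

$$
(t_2,\dots,t_k;\ s_{k+1},\dots,s_{\ell-1}),\qquad 1\le t_j\le q_j,\quad 1\le s_j\le p_j.
$$

For $1<k<\ell$, layer $k$ has one node for each tuple $(t_2,\dots,t_{k-1};s_{k+1},\dots,s_{\ell-1})$. Its $p_k$ incoming links are obtained by inserting $s_k$, and its $q_k$ outgoing links by inserting $t_k$. Its matrix has entry $1$ from each incoming link to each outgoing link.

Layer $1$ has one source node per link, with entry $1$ from $\bot$ to that link. Layer $\ell$ has one sink node per link, with entry $1$ from that link to $\bot$. All other entries are zero.

Terminated paths correspond to pairs of full tuples $(s,t)$. The tuple $s$ identifies the source and $t$ identifies the sink, so each source is joined to each sink by exactly one path. Property 1 holds by construction.

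A positive pair in layer $x$ leaves free exactly the coordinates $s_k$ with $k<x$ and $t_k$ with $k>x$. It therefore lies on $N_x$ terminated paths. Choose $x$ with $N_x=N$. By C1, some path $\pi$ has $\mathcal B(\pi)\le1/N$.

Let $T$ be the number of terminated paths. Change the entries of all sources and sinks that are not on $\pi$ to $\varepsilon/T$. The word of $\pi$ is unchanged, and hence so is $\mathcal B(\pi)$. Every other terminated path uses a changed entry and receives at most $\varepsilon/T$. On the other hand, giving $1$ to $\pi$ and $0$ to all other paths is feasible. ∎

The expectation of a random local algorithm is again local. Lemma 10 therefore also bounds the expected sum of randomized algorithms.

**Theorem 11.** *On allocation graphs without U-turns, WMA satisfies C1, C2, Opt, and S1–S4. For all integers $N,d,H\ge1$, it satisfies Glob*

1. *with ratio exactly $N$ on the instances of width at most $N$;*
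2. *with ratio exactly $d^H$ on the instances whose graph has fan at most $d$ and depth at most $H$.*

*Both lower bounds hold for the sum over all terminated paths. For this objective, the ratio of GMA is unbounded on the first class if $N\ge2$, and on the second if $d\ge2$.*

**Proof.** The first sentence follows from Lemmas 1 and 2, Corollary 8, and Appendix A.

Let $z$ be feasible and let $\pi$ have width at most $N$. By Lemma 9, $z(\pi)\le\mu(\pi)\le N\mathcal W(\pi)$. On an instance of width at most $N$, every objective therefore satisfies $F(z)\le F(N\mathcal W)=NF(\mathcal W)$. By Lemma 9 again, the second class has width at most $d^H$.

For the lower bounds, apply Lemma 10 with all $p_k=1$ and let $\varepsilon\to0$. For the first class, take $\ell=3$ and $q_2=N$. For the second, take $\ell=H+2$ and $q_2=\dots=q_{\ell-1}=d$.

For GMA, let a source with entry $1$ feed a node with row $(1,K)$. Let the two outputs lead to sinks with entries $1$ and $1/K$, respectively, and let all other entries be zero. This graph has width $2$, fan $2$, and depth $1$, and its best sum is $1$. By (2), GMA gives the two paths at most $1/(K+1)$ and $1/K$. Its ratio thus exceeds $K/2$. ∎

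## 5 WMA provides further guarantees

### 5.1 Long paths in graphs with cycles

In any graph of fan at most $d$, a path with $\ell$ hops has width at most $d^{\ell-1}$. WMA therefore gives it at least $d^{1-\ell}\mu(\pi)$. Even a centralized algorithm cannot improve this guarantee for one length without weakening it for another.

**Proposition 12.** *Let $d\ge2$, and let $c_\ell\ge d^{1-\ell}$ for all $\ell\ge2$. Suppose that every graph of fan at most $d$ has a feasible assignment giving each terminated path $\pi$ with $\ell$ hops at least $c_\ell\,\mu(\pi)$. Then $c_\ell=d^{1-\ell}$ for all $\ell$.*

**Proof.** Take the complete graph on $d+1$ nodes, with all off-diagonal entries equal to $1$. It has fan $d$. A fixed pair $(\bot,j)$ starts $(d-1)^{\ell-2}$ terminated paths with $\ell$ hops. Hence

$$
1\ge\sum_{\ell\ge2}(d-1)^{\ell-2}c_\ell\ge\sum_{\ell\ge2}(d-1)^{\ell-2}d^{1-\ell}=1,
$$

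and equality holds term by term. ∎

### 5.2 Graphs on which WMA is exactly optimal

Call a graph *uniformly layered* if its nodes form layers $1,\dots,\ell$ such that:

- Each positive pair in layer $k$ leads from layer $k-1$ to layer $k+1$. It starts at $\bot$ instead if $k=1$, and ends at $\bot$ instead if $k=\ell$.
- For each $k<\ell$, all links between layers $k$ and $k+1$ have the same non-empty multiset of positive column entries in layer $k$. They also all have the same non-empty multiset of positive row entries in layer $k+1$.

A feasible assignment is *max-min fair* if any feasible gain for a path forces a loss for a path that had no more than it [7].

**Proposition 13.**

1. *Suppose that, in both directions of every link, the column sum at the tail is at most the row sum at the head. Then every nested and tight algorithm, including WMA and GMA, maximizes the sum among all feasible assignments.*
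2. *On a uniformly layered graph, WMA is max-min fair among all feasible assignments.*

**Proof.** *Part 1.* By Lemma 3(2), a path that ends at a non-local interface passes its whole allocation to its one-hop extensions. Let $O_n$ be the total allocation of the paths with $n$ hops that begin at $\bot$ and do not end at $\bot$. Let $Q$ be the sum of all entries $M_{\bot,j}$ in the graph. Then the terminated paths with at most $n$ hops receive $Q-O_n$ in total.

Grouping paths by their last hop and using Lemma 1 shows that $\sum_nO_n$ is at most the sum of all entries. So $O_n\to0$, and the algorithm's sum is $Q$. No feasible assignment has a larger sum.

*Part 2.* The equations (3) and the factors of $n_x$ are the same for all paths through the same layers. Only the ranges of the levels differ.

Let $\pi$ be terminated, with top state $h^*$ and bottleneck $x$. Let $\sigma$ be any path through the $x$-th hop of $\pi$. Each state of $\sigma$ has level at most $m(e_x)=h_x^*$ in layer $x$, and this level determines the others. The state is therefore the restriction of a state of $\pi$.

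This has two consequences. First, $\mathcal W(\sigma)\le\mathcal W(\pi)$ if $\sigma$ is terminated, by (4). Second, if $\sigma$ ends in a layer $b<\ell$, then the outgoing volume in its top state is at most

$$
\mathrm{con}_{e_b}(h_b^*)=\mathrm{div}_{e_{b+1}}(h^*_{b+1})\le\mathit{DIV}(e_{b+1}).
$$

By Lemma 2, extending $\sigma$ forward loses nothing. By symmetry, neither does extending it backward.

Thus $\pi$ crosses a fully used pair on which no path receives more than $\pi$ does. Any gain for $\pi$ must come from one of the paths on that pair. ∎

Part 2 fails for GMA. Place one node with transit entries $\left(\begin{smallmatrix}1&K\\K&1\end{smallmatrix}\right)$, where $K>1$, between two sources and two sinks with entries $1$. The max-min fair assignment gives every path $1/2$, while GMA gives two of them $1/(K+1)$.

### 5.3 Staying close to GMA

Since GMA is Pareto optimal, any different local algorithm gives some path less. An arbitrarily small relative loss is enough to make the ratio finite for every width.

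**Corollary 14.** *For each rational $\varepsilon\in(0,1)$, there is an algorithm satisfying C1, C2, Opt, S1, S2, and S4 that gives every path at least $(1-\varepsilon)\mathcal G(\pi)$. It has ratio at most $N/\varepsilon$ for every objective on instances of width at most $N$.*

**Proof.** The function $(1-\varepsilon)\mathcal G+\varepsilon\mathcal W$ is nested. Take its completion from Lemma 6, and apply Lemma 1 and Theorems 7 and 11. ∎

We do not claim monotonicity for this algorithm.

## 6 Related work

**Resource allocation in networks.** The model, the properties C1, C2, Opt, and S1–S4, and the GMA algorithm are due to Giuliari et al. [1], which is the closest earlier work. The GLWP protocol [2] builds on GMA. Helia [3] obtains larger reservations by dividing each pair among the sources that request it. Its allocations depend on observed requests, so it addresses a different problem. We know of no earlier approximation bound for PA$^{\mathrm{dist}}$ and no earlier criterion for Pareto optimality in it.

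**Local algorithms for packing problems.** The safe algorithm of [4] divides each constraint of a packing program equally among its variables. Its ratio is at most the largest number of variables in a constraint. Floréen et al. [5] observed that this bound carries over to max-min objectives, and Theorem 11 transfers a per-variable bound to objectives in the same way. Kuhn et al. [6] study what can be gained from a larger view. In PA$^{\mathrm{dist}}$, a path does not know how many paths share its constraints, and there may be infinitely many. The equal-share rule $\mathcal U$ already has the optimal ratio. What WMA adds is this ratio together with Pareto optimality, without giving up monotonicity or efficiency.

**Fair division.** Filling claims to a common level is the classical uniform gains rule [8]. Progressive filling and the bottleneck argument in Proposition 13 are standard tools for max-min fairness [7]. Progressive filling needs to know the competing paths, and WMA replaces that knowledge by the on-path equations (3). The greedy step of Lemma 6 is a form of the north-west corner rule for transportation problems.

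## 7 Discussion and Conclusion

WMA satisfies all the requirements of [1] and has the best possible worst-case ratio for every width, and for every fan and depth. This answers the question of global optimality in the minimax sense. Lemma 10 rules out a local algorithm that maximizes the sum on every graph. It also shows that locality itself forces a worst-case loss that is exponential in the depth.

**Relevance to networking.** WMA treats matrix entries as limits, whereas GMA also treats them as priorities. Switching to WMA costs a path at most a factor of its width, since $\mathcal G(\pi)\le\mu(\pi)$. The gain can be arbitrarily large. WMA needs the whole row and column of each hop, where GMA needs only their sums and the entry itself. Our comparison concerns guarantees, and we have not evaluated WMA on measured topologies.

**Future work.** Theorem 7 does not classify the Pareto optimal algorithms that are not nested. Our matching lower bounds are for the sum, and other individual objectives may admit smaller ratios. Finally, if graphs of depth at most $H$ are classified by maximum degree $\delta\ge2$ instead of fan, our results place the best ratio between $(\delta-1)^H$ and $\delta^H$.

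## Appendix A. Proofs of supplementary properties

**Usability (S1).** By Lemma 9, $\mathcal W(\pi)\ge\mu(\pi)/N(\pi)>0$. ∎

**Efficiency (S2).** Given the positive entries of the on-path rows and columns, we compute $\mathcal W(\pi)$ with $O(Z\log Z)$ arithmetic operations and comparisons, where $Z=Z(\pi)$.

Along the states of a word $\sigma=e_1\cdots e_\ell$, record three quantities: $y^-=\mathrm{div}_{e_1}(h_1)$, $y^+=\mathrm{con}_{e_\ell}(h_\ell)$, and the integral $w$ of (4) up to the current state. The triple $(y^-,y^+,w)$ traces a polygonal line that increases strictly in each coordinate. It can bend or end only where some $h_k$ equals an entry of $\mathrm{row}(e_k)$ or $\mathrm{col}(e_k)$. It is thus described by at most $Z(\sigma)+1$ points. For a single hop, we find them by sorting.

A state of a concatenation $\sigma\sigma'$ is a pair of states with $y^+_\sigma=y^-_{\sigma'}=:y$. Using the last index of $\sigma$ and the first index of $\sigma'$ in (4) gives

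$$
\frac{dw_\sigma}{dy}=\prod_{k\text{ in }\sigma}\frac1{p_{e_k}(h_k)},\qquad
\frac{dw_{\sigma'}}{dy}=\prod_{k\text{ in }\sigma'}\frac1{q_{e_k}(h_k)},\qquad
\frac{dw_{\sigma\sigma'}}{dy}=\frac{dw_\sigma}{dy}\cdot\frac{dw_{\sigma'}}{dy}.
$$

To obtain the line of $\sigma\sigma'$, merge the two lists by $y$ and stop at the smaller endpoint. Interpolate the outer coordinates, and integrate the product of the slopes. This takes linear time. Splitting $\pi$ into halves recursively gives the stated bound.

For rational inputs, all numbers have polynomial length. Each recorded state is zero or has one level equal to a matrix entry. Its other levels follow by at most $\ell$ maps $h\mapsto(ah+c)/b$, where $a,b\le Z$ are positive integers and $c$ is a signed sum of entries. Each value of $w$ is a sum of at most $Z$ differences of levels, each divided by an integer at most $Z^\ell$. ∎

**Monotonicity (S3).** If the raised entry was zero, the old allocation was zero and there is nothing to prove. Otherwise, since the path is loop-free, raising $m(e_k)$ changes the matrix of no other hop. The functions $\mathrm{div}_{e_k}$ and $\mathrm{con}_{e_k}$ are unchanged on their old domain, because the term $\min\{m(e_k),h\}$ equals $h$ there. The old curve of states is therefore an initial segment of the new one, with the same integrand. So (4) does not decrease. ∎

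**Extensibility (S4).** WMA is defined on all words, and (5) gives $\mathcal W(\sigma f)\le\mathcal W(\sigma)$. ∎
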